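# The momentum-based linearized augmented Lagrangian method is statistically optimal for definable nonconvex stochastic programs on compact sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Variance-reduced methods for nonconvex stochastic optimization with deterministic functional constraints have oracle complexity $\mathcal O(\epsilon^{-3})$ at best in the worst case. Existing bounds of this order rely on a regularity condition or a nearly feasible starting point. We determine the rate on a fixed problem whose data are definable in an o-minimal structure, a class that contains all semialgebraic and real-analytic data. The noise is only assumed to have bounded variance $\sigma^2$ and to be mean-squared smooth. We run the momentum-based linearized augmented Lagrangian method (MLALM) of Shi, Wang and Wang with one sample per iteration and a schedule that uses no problem constants. Almost surely on bounded runs, and hence on compact domains, its squared stationarity residuals over $T$ iterations sum to at most $(\sigma^2+o(1))\log T$. The starting point is arbitrary, and no constraint qualification, second-order condition or Łojasiewicz exponent enters. Under a constraint qualification at the limit points, the full KKT residual obeys the same law. With additive Gaussian noise, no method has a smaller constant for almost every linear tilt of the objective. On compact domains, a version with a suitable cap on the step length finds an $\epsilon$-stationary point in expectation with $\mathcal O(\epsilon^{-2})$ oracle calls, and an $\epsilon$-KKT point under a constraint qualification. The constant in this last bound depends on the instance.

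**Keywords:** Nonconvex optimization, functional constraint, augmented Lagrangian function, recursive momentum, o-minimal structure, almost sure convergence, oracle complexity

**Mathematics Subject Classification:** 90C15, 90C26, 90C30, 62L20, 03C64

## 1 Introduction

We study the problem

$$
\min_{x\in X}\ \{f(x)\equiv\mathbb E_\xi[\mathbf F(x;\xi)]\}+h(x)\quad\text{s.t.}\quad c_i(x)=0,\ i\in\mathcal E,\qquad c_i(x)\le0,\ i\in\mathcal I. \tag{1}
$$

Here $X\subseteq\mathbb R^n$ is closed and convex, $h$ is convex, and $f$ and the finitely many $c_i$ are smooth and possibly nonconvex. The constraints can be evaluated exactly, whereas $f$ is seen only through sampled gradients. Examples include Neyman–Pearson classification, constrained likelihood estimation and network training with constraints on the outputs.

Without constraints, recursive gradient estimators [7, 13] find a point with gradient norm $\epsilon$ from $\mathcal O(\epsilon^{-3})$ samples under mean-squared smoothness. Arjevani et al. [2] proved a matching lower bound, and $\epsilon^{-3}$ has since been the target for constrained problems.

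Shi, Wang and Wang [26] introduced MLALM for (1). They proved that it reaches an $\epsilon$-stationary point, or an $\epsilon$-KKT point under a constraint qualification (CQ), with $\mathcal O(\epsilon^{-4})$ oracle calls. From a nearly feasible start it needs $\mathcal O(\epsilon^{-3})$. A related penalty method is analyzed in [1]. The order $\epsilon^{-3}$, in some cases up to logarithms, has also been obtained under regularity conditions on the constraints [6, 19, 20].

The hard instance in [2] changes with $\epsilon$, and so does its dimension. The lower bound therefore does not say how fast a method can converge on one given problem. That question is well understood near nondegenerate solutions. There the squared residual after $t$ samples is of order $1/t$, and optimal constants are known both without constraints [18, 24] and with regular constraints [9, 22]. Along a sample path this rate appears as logarithmic growth of the cumulative squared error [17, 23]. For convex problems, $\tilde{\mathcal O}(\epsilon^{-2})$ samples suffice [15].

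For degenerate nonconvex problems, rates are usually derived from a Łojasiewicz inequality. For stochastic gradient descent they deteriorate with its exponent [28, 29]. Closest to our work, Fatkhullin et al. [14] and Masiha et al. [21] obtain optimal-order rates in function value by variance reduction, under gradient domination with a given exponent. These results do not treat nonconvex functional constraints or identify the leading constant. Constraints add a specific difficulty. The penalty parameter diverges, so the function being minimized keeps changing, and without a CQ the multiplier estimates can diverge too.

| Method | Additional conditions | Oracle complexity |
|---|---|---|
| MLALM [26] | none; a CQ for $\epsilon$-KKT points | $\mathcal O(\epsilon^{-4})$, or $\mathcal O(\epsilon^{-3})$ from a nearly feasible start |
| Penalty method [1] | global error bound | $\tilde{\mathcal O}(\epsilon^{-4})$ |
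| Truncated momentum [20] | global error bound with exponent $\theta\ge1$ | $\tilde{\mathcal O}(\epsilon^{-\max\{\theta+2,2\theta\}})$ |
| Fixed penalty [19] | regular constraints; linear system solves | $\mathcal O(\epsilon^{-3})$ |
| Theorem 3 | definable data, compact $X$; a CQ for $\epsilon$-KKT points | $\mathcal O(\epsilon^{-2})$ from any start |

Table 1: Complexities under mean-squared smoothness. The first four rows do not require definability. The constant and the step cap in the last row depend on the geometry of the instance.

### 1.1 Contributions

All our upper bounds assume definable data, bounded variance and mean-squared smoothness (Assumptions 1–3).

1. **A sharp logarithmic law.** We leave the iteration of MLALM unchanged and give it a new parameter schedule. Almost surely on bounded runs, its stationarity residuals $r^t$ satisfy
$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\|r^{t+1}\|^2\le\sigma^2$$
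(Theorem 1). The leading term is the cost of estimating a single gradient. It does not depend on the dimension, the Lipschitz constants, the degeneracy of the problem or the starting point. We are not aware of such a result for general definable functions even without constraints. If a CQ holds at the limit points, the feasibility and complementarity errors are of lower order. Appendix D of [26] asks whether a CQ at limit points is enough and proves convergence in probability without a rate.

2. **A matching lower bound.** Fix any deterministic data and add Gaussian noise to the gradient. For almost every linear tilt of the objective, every method has $\liminf\ge\sigma^2$ in the same quantity (Theorem 2). For MLALM on compact definable problems of this form, the limit therefore exists and equals $\sigma^2$.

3. **Optimal oracle complexity in expectation.** On compact $X$, MLALM with a suitable cap on the step length meets the stopping criteria of [26] after $\mathcal O(\epsilon^{-2})$ samples and constraint evaluations (Theorem 3). A CQ is needed only for the KKT criterion.

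The main new tools are an inequality that controls how the augmented Lagrangian moves with the penalty parameter (Lemma 3) and a pathwise confinement argument (Lemma 8). The weights $1/t$ in the momentum are those of ROOT-SGD [18]. Lemma 2 is a parametric form of the talweg argument of [16, 8, 3]. The proof of Theorem 2 adapts a likelihood argument of Rissanen and Dawid [25, 10].

### 1.2 Notation and preliminaries

Let $c=(c_i)_{i\in\mathcal E\cup\mathcal I}$, where either index set may be empty, and let $\nabla c$ have columns $\nabla c_i$. Let $\Pi$ be the projection onto $\mathbb R^{\mathcal E}\times\mathbb R_+^{\mathcal I}$. It is nonexpansive and positively homogeneous. We write $\mathbf d$ for Euclidean distance and $\mathcal N_X$ for the normal cone. The constraint violation at $x$ is $\|\Pi c(x)\|$, and

$$\nu(x):=\mathbf d\big(0,\ \nabla c(x)\,\Pi c(x)+\mathcal N_X(x)\big)$$

measures stationarity for the problem of minimizing $\frac12\|\Pi c\|^2$ over $X$. The letters $C$ and $\kappa$ denote large and small positive constants that may change from line to line.

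An *o-minimal structure* is a family of subsets of the spaces $\mathbb R^p$ that contains the semialgebraic sets and is closed under Boolean operations, products and projections. Its members in $\mathbb R$ must be finite unions of points and intervals. Its sets, and the functions whose graphs belong to it, are called *definable*. We use the following facts [11, 12, 27].

- **(T1)** Anything specified by a first-order formula in definable objects is definable.
- **(T2)** A definable family of nonempty sets has a definable selection.
- **(T3)** Finitely many definable sets and functions admit a compatible finite cell decomposition, on each cell of which the functions are $C^1$. A definable function on a half-line is eventually $C^1$ and monotone.
- **(T4)** Every o-minimal structure is contained in one that defines $\exp$. We work in such a structure.

**Assumption 1** *The set $X$ is nonempty, closed and convex, and $h:\mathbb R^n\to\mathbb R$ is convex. The functions $f$ and $c_i$ are $C^1$ on $\mathbb R^n$, and their gradients are Lipschitz on bounded subsets of $X$.*

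**Assumption 2** *For all $x,y\in X$ we have $\mathbb E[\nabla\mathbf F(x;\xi)]=\nabla f(x)$ and*

$$\sigma^2(x):=\mathbb E\|\nabla\mathbf F(x;\xi)-\nabla f(x)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla\mathbf F(x;\xi)-\nabla\mathbf F(y;\xi)\|^2\le L^2\|x-y\|^2.$$

**Assumption 3** *There is an o-minimal structure in which, for every closed ball $B$, the set $X\cap B$ and the restrictions of $f$, $h$ and $c$ to $B$ are definable.*

**Remark 1** Assumption 2 is the noise model of [26]. Assumption 3 concerns the mean $f$ and not the individual samples. It holds for semialgebraic or real-analytic functions on semialgebraic sets, and so for both test problems of [26]. It also covers expectations of globally subanalytic integrands against globally subanalytic densities [5, 4].

When we pass from stationarity to feasibility, we use the condition

$$\|\Pi c(x^t)\|\le Z\,\nu(x^t) \tag{CQ}$$

on the iterates, for some $Z<\infty$. Assumption 5 of [26] implies (CQ) for all $t$, as shown in the proof of Theorem 5 there.

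For a bounded sequence, (CQ) holds for all large $t$ if every limit point $\bar x$ satisfies the extended Mangasarian–Fromovitz condition. This says that there is no $\mu=\Pi\mu\neq0$ with $-\nabla c(\bar x)\mu\in\mathcal N_X(\bar x)$ and with $\mu_i=0$ whenever $i\in\mathcal I$ and $c_i(\bar x)<0$. Indeed, if $\nu(x^t)/\|\Pi c(x^t)\|\to0$ along a subsequence, then a limit of $\Pi c(x^t)/\|\Pi c(x^t)\|$ is such a $\mu$.

### 1.3 Outline

Section 2 recalls MLALM and gives the schedule. Section 3 contains the auxiliary lemmas. Section 4 proves the logarithmic law and its optimality. Section 5 treats oracle complexity in expectation, and Section 6 concludes.

## 2 Momentum-based linearized augmented Lagrangian method

The augmented Lagrangian of (1) is $\mathcal L_\beta=\phi_\beta+h$, where

$$\phi_\beta(x,\lambda)=f(x)+\frac{\|\Pi(\lambda+\beta c(x))\|^2-\|\lambda\|^2}{2\beta},\qquad \nabla_x\phi_\beta(x,\lambda)=\nabla f(x)+\nabla c(x)\Pi(\lambda+\beta c(x)).$$

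The following is Algorithm 1 of [26] with batch size one. The constraint terms are deterministic, so we have separated them from the momentum recursion.

**Algorithm 1 (MLALM).** Choose $x^1\in X$ and $\lambda^1=\Pi\lambda^1$. For $t=1,2,\dots$, draw an independent sample $\xi^t$ and compute:

1. $v^t=\nabla\mathbf F(x^t;\xi^t)+(1-\alpha_{t-1})\big(v^{t-1}-\nabla\mathbf F(x^{t-1};\xi^t)\big)$, with $v^1=\nabla\mathbf F(x^1;\xi^1)$;
2. $d^t=v^t+\nabla c(x^t)\Pi(\lambda^t+\beta_tc(x^t))$;
3. $x^{t+1}=\arg\min_{x\in X}\{\langle d^t,x\rangle+h(x)+\|x-x^t\|^2/(2\eta_t)\}$;
4. $\lambda^{t+1}=\lambda^t+(\rho_t/\beta_t)\big(\Pi(\lambda^t+\beta_tc(x^{t+1}))-\lambda^t\big)$, where $\rho_t\in(0,\beta_t)$.

Step 4 preserves $\lambda^t=\Pi\lambda^t$ and gives

$$\|\lambda^{t+1}-\lambda^t\|\le\rho_t\|c(x^{t+1})\|. \tag{2}$$

Put $\varepsilon^t:=v^t-\nabla f(x^t)$ and $p^t:=(x^t-x^{t+1})/\eta_t$. The method supplies a subgradient and a multiplier,

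$$w^{t+1}:=p^t-d^t\in\partial h(x^{t+1})+\mathcal N_X(x^{t+1}),\qquad\tilde\lambda^{t+1}:=\Pi(\lambda^{t+1}+\beta_tc(x^{t+1})).$$

Its stationarity and complementarity residuals are

$$r^t:=\nabla f(x^t)+\nabla c(x^t)\tilde\lambda^t+w^t,\qquad\chi^t:=\sum_{i\in\mathcal I}\tilde\lambda_i^t|c_i(x^t)|. \tag{3}$$

The stationarity measure $\mathbf d(\nabla f(x^t)+\partial h(x^t)+\nabla c(x^t)\tilde\lambda^t,-\mathcal N_X(x^t))$ of [26] is at most $\|r^t\|$.

Fix any $a\in(0,\frac14)$, $\beta_0,\eta_0>0$ and $\rho_0\in(0,\beta_0)$. With $\omega_t:=(\log(t+2))^a$, our schedule is

$$\alpha_t=\frac1{t+1},\qquad\beta_t=\beta_0\sqrt t\,\omega_t,\qquad\eta_t=\frac{\eta_0}{\sqrt t\,\omega_t^2},\qquad\rho_t=\frac{\rho_0}{t^2}. \tag{4}$$

The usual descent analysis bounds the average squared residual by a quantity containing $\beta_T/(\eta_TT)$. Under (4) this quantity diverges, so a different argument is required.

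## 3 Auxiliary lemmas

### 3.1 Geometry of the augmented Lagrangian

Let $D=X\cap B$ be nonempty, where $B$ is a closed ball, and fix $\lambda=\Pi\lambda$. For $x\in D$ and $\beta\ge1$ define

$$Q(x,\beta):=\beta\mathcal L_\beta(x,\lambda),\qquad g(x,\beta):=1+\beta\,\mathbf d\big(0,\nabla_x\phi_\beta(x,\lambda)+\partial h(x)+\mathcal N_X(x)\big).$$

In this subsection Assumptions 1 and 3 are in force. Gradients, convex subdifferentials and normal cones are determined locally, so $Q$ and $g$ are definable by (T1). Both are $\mathcal O(\beta^2)$ uniformly on $D$.

We need a chain rule. Let $y(\cdot)$ be a $C^1$ curve in $X$ on an open interval, with $h\circ y$ differentiable. For $w\in\partial h(y(s))+\mathcal N_X(y(s))$, the function $h\circ y-\langle w,y\rangle$ is minimized at $s$. Hence

$$(h\circ y)'(s)=\langle w,y'(s)\rangle\quad\text{for every such }w. \tag{5}$$

Write $\psi(u):=|u|\log(2+|u|)$.

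**Lemma 1** *If $u$ is definable on a half-line and $u(\beta)=\mathcal O(\beta^2)$, then $|\beta u'(\beta)|\le C(1+\psi(u(\beta)))/\log\beta$ for large $\beta$.*

*Proof.* Suppose $u$ is bounded, and let $z(s)=u(e^s)$. By (T3), $sz'(s)$ has a limit in $[-\infty,\infty]$. The limit is zero, since otherwise $z$ would be unbounded.

If $u$ is unbounded, then $|u|\to\infty$. The function $z(s)=\log\log|u(e^s)|$ is eventually increasing and at most $\log s+C$, so the limit of $sz'(s)$ lies in $[0,1]$. Finally, $sz'(s)=\beta u'\log\beta/(u\log|u|)$ at $\beta=e^s$. □

For $u\in Q(D,\beta)$, let $\underline g_\beta(u):=\inf\{g(x,\beta):x\in D,\ Q(x,\beta)=u\}\ge1$.

**Lemma 2** *There are $\ell>0$ and definable functions $b_1<\dots<b_k$ such that the following hold for all large $\beta$. We have $Q(D,\beta)=[b_1(\beta),b_k(\beta)]$. On each interval $(b_j(\beta),b_{j+1}(\beta))$, the function $\underline g_\beta$ is monotone and $\int du/\underline g_\beta(u)\le\ell$. Moreover,*

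$$\min_j|Q(x,\beta)-b_j(\beta)|\le\ell\,g(x,\beta)\qquad\forall x\in D. \tag{6}$$

*Proof.* The set $\mathcal S=\{(\beta,u):\beta\ge1,\ u\in Q(D,\beta)\}$ is definable, and its fibers are compact intervals. By (T2) there is a definable $y:\mathcal S\to D$ with $Q(y,\beta)=u$ and $g(y,\beta)\le2\underline g_\beta(u)$.

Applying (T3) twice, decompose $\mathcal S$ so that on every open cell, $\underline g$ and the coordinates of $y$ are $C^1$ with $u$-derivatives of constant sign. Over a final half-line in $\beta$, the cells are graphs $b_1<\dots<b_k$ and the bands between them.

Fix $\beta$ and a band, and differentiate $Q(y,\beta)=u$ in $u$. By (5),

$$1\le g(y,\beta)\|\partial_uy\|\le2\underline g_\beta(u)\|\partial_uy\|_1 .$$

The coordinates of $y$ are monotone in $u$, so $\int du/\underline g_\beta\le\ell:=1+2n\operatorname{diam}D$.

Now let $u=Q(x,\beta)$ lie in this band. If $\underline g_\beta$ is nondecreasing, integration over $(b_j,u)$ gives $u-b_j\le\ell\underline g_\beta(u)$. Otherwise, integration over $(u,b_{j+1})$ gives $b_{j+1}-u\le\ell\underline g_\beta(u)$. This proves (6). □

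We call the functions $b_j$ *levels* and put $H_j(x,\beta):=Q(x,\beta)-b_j(\beta)$. Doubling $\beta$ can change $Q$ by order $\beta^2$. The next lemma shows that at a nearly stationary point close to a level, the level absorbs almost all of the rate of change.

**Lemma 3** *For all $x\in D$, all $j$, all large $\beta$ and all $\beta'\in[\beta,\beta+1]$, we have $g(x,\beta')\le Cg(x,\beta)$ and*

$$|H_j(x,\beta')-H_j(x,\beta)|\le C\,\frac{\beta'-\beta}{\beta\log\beta}\,\big(g(x,\beta)+\psi(H_j(x,\beta'))\big). \tag{7}$$

*Proof.* Let $s=\beta'/\beta$. Then $\|\Pi(\lambda+\beta'c)-s\Pi(\lambda+\beta c)\|\le(s-1)\|\lambda\|$. Since $\mathcal N_X(x)$ is a cone and $\nabla f$, $\nabla c$, $\partial h$ are bounded on $D$, the distance in the definition of $g(x,\beta')$ is at most $s$ times that in $g(x,\beta)$, plus $C/\beta$. This gives the first claim.

Write $H=H_j$. We next show that, for large $\beta$ and all $x\in D$,

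$$|\beta\,\partial_\beta H|\le C\,\big(g+\psi(H)\big)/\log\beta. \tag{8}$$

The supremum over $x\in D$ of $|\beta\partial_\beta H|\log\beta/(g+\psi(H))$ is a finite definable function of $\beta$. By (T2), there is a definable curve $y(\beta)\in D$ on which the ratio is at least half the supremum. Set $u(\beta)=H(y(\beta),\beta)$. The functions $y$, $h\circ y$ and $u$ are eventually $C^1$, and (5) yields

$$|\beta\,\partial_\beta H(y(\beta),\beta)|\le|\beta u'(\beta)|+g(y(\beta),\beta)\,\|\beta y'(\beta)\|.$$

Apply Lemma 1 to $u$ and to the bounded coordinates of $y$. The ratio is then bounded along the curve, which proves (8).

Finally, fix $x$, and let $g=g(x,\beta)$ and $A=\max_{[\beta,\beta']}|H(x,\cdot)|$. Since $A=\mathcal O(\beta^2)$, we have $\psi(A)\le CA\log\beta$. Thus (8) and the first claim give $A\le|H(x,\beta')|+C(g+A)/\beta$. For large $\beta$ it follows that $A\le2|H(x,\beta')|+Cg/\beta$. As $g=\mathcal O(\beta^2)$, this implies $\psi(A)\le C(\psi(H(x,\beta'))+g)$. Integrating (8) proves (7). □

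### 3.2 The momentum error

Let $\mathcal F_t$ be generated by $\xi^1,\dots,\xi^t$.

**Lemma 4** *Let $N_t\ge0$ and $a_t$ be finite and adapted, with $\mathbb E[N_{t+1}\mid\mathcal F_t]\le N_t+a_t$ for $t\ge t_0$. Put $A_t=1+\max_{t_0\le s\le t}[\sum_{i=t_0}^sa_i]_+$. Almost surely, $N_{t+1}=\mathcal O(A_t^{1+\delta})$ for every $\delta>0$.*

*Proof.* Condition on $\mathcal F_{t_0}$. Let $\tau_l$ be the first $t$ with $\sum_{i=t_0}^ta_i>2^l$. The process

$$N_{t\wedge\tau_l}+2^l-\sum_{t_0\le i<t\wedge\tau_l}a_i$$

is a nonnegative supermartingale that dominates $N_{t\wedge\tau_l}$. It ever exceeds $l^22^l$ with probability at most $(N_{t_0}+2^l)/(l^22^l)$. By the Borel–Cantelli lemma, $\sup_{t\le\tau_l}N_t\le l^22^l$ for all $l\ge l_0$, where $l_0$ is random. Given $t$, take the least $l\ge l_0$ with $2^l\ge A_t$. Then $\tau_l\ge t+1$, and the claim follows. □

Let $\zeta(x,\xi):=\nabla\mathbf F(x;\xi)-\nabla f(x)$. When $\alpha_t=1/(t+1)$, Step 1 gives $t\varepsilon^t=U_t+V_t$ with the martingales

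$$U_t=\sum_{s\le t}\zeta(x^s,\xi^s),\qquad V_t=\sum_{s<t}s\big(\zeta(x^{s+1},\xi^{s+1})-\zeta(x^s,\xi^{s+1})\big). \tag{9}$$

Their increments from $t$ to $t+1$ have conditional second moments at most $\sigma^2$ and $L^2t^2\eta_t^2\|p^t\|^2$, respectively. Define

$$\Gamma_t:=\log(t+2)+\max_{s\le t}\Big[\sum_{i\le s}\big(\|p^i\|^2-16\|\varepsilon^i\|^2\big)\Big]_+,\qquad\sigma_*^2:=\limsup_{t\to\infty}\sigma^2(x^t)\le\sigma^2 .$$

**Lemma 5** *Under Assumptions 1–2 and (4), the following hold almost surely.*

*(a) For every $\delta>0$, $\ t\|\varepsilon^t\|^2+\sum_{s\le t}(\|\varepsilon^s\|^2+\|p^s\|^2)=\mathcal O(\Gamma_t^{1+\delta})$.*

*(b) If $\{x^t\}$ is bounded and $\Gamma_t=\mathcal O(\log t)$, then $\sum_{t\le T}\|\varepsilon^t\|^2\le(\sigma_*^2+o(1))\log T$.*

*Proof.* By (9) and $t^2/(t+1)\le t-\frac12$,

$$\mathbb E\big[(t+1)\|\varepsilon^{t+1}\|^2\mid\mathcal F_t\big]\le\big(t-\tfrac12\big)\|\varepsilon^t\|^2+\frac{2\sigma^2}{t+1}+2L^2t\eta_t^2\|p^t\|^2 .$$

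Beyond a deterministic $t_0$ we have $2L^2t\eta_t^2\le1/64$. So Lemma 4 applies with

$$N_t=t\|\varepsilon^t\|^2+\frac14\sum_{s<t}\|\varepsilon^s\|^2,\qquad a_t=\frac{2\sigma^2}{t+1}+\frac{\|p^t\|^2-16\|\varepsilon^t\|^2}{64},$$

and $A_t=\mathcal O(\Gamma_t)$. Together with $\sum_{s\le t}\|p^s\|^2\le\Gamma_t+16\sum_{s\le t}\|\varepsilon^s\|^2$, this proves (a). Part (b) is proved in the Appendix. □

### 3.3 One iteration

Keep $D$ and $\lambda$ as in Section 3.1. By Assumption 1 there is $\tilde L>0$ such that $\nabla_x\phi_\beta(\cdot,\lambda)$ is $\tilde L\beta$-Lipschitz on $D$ for all $\beta\ge1$. Put $e^t:=d^t-\nabla_x\phi_{\beta_t}(x^t,\lambda)$. For $x^t\in D$ we have

$$\|e^t-\varepsilon^t\|\le C\|\lambda^t-\lambda\|. \tag{10}$$

**Lemma 6** *Suppose $x^t,x^{t+1}\in D$, $\beta_t\ge1$, $\tilde L\beta_t\eta_t\le\frac12$ and $\|\lambda^{t+1}-\lambda\|\le1$. Then*

$$Q(x^t,\beta_t)-Q(x^{t+1},\beta_t)\ge\tfrac12\beta_t\eta_t\big(\|p^t-e^t\|^2+\tfrac12\|p^t\|^2-\|e^t\|^2\big), \tag{11}$$

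$$g(x^{t+1},\beta_t)\le1+\beta_t\big(\tfrac32\|p^t\|+\|e^t\|\big), \tag{12}$$

$$\|r^{t+1}\|\le\|p^t-e^t\|+\tilde L\beta_t\eta_t\|p^t\|+C\|\lambda^{t+1}-\lambda\|, \tag{13}$$

$$\nu(x^{t+1})\le\frac{C(1+\|r^{t+1}\|)}{\beta_t},\qquad\chi^{t+1}\le2\beta_t\|\Pi c(x^{t+1})\|^2+\frac C{\beta_t}. \tag{14}$$

*Proof.* We have $h(x^{t+1})-h(x^t)\le\langle w^{t+1},x^{t+1}-x^t\rangle$ and $\nabla_x\phi_{\beta_t}(x^t,\lambda)+w^{t+1}=p^t-e^t$. Smoothness therefore gives

$$\mathcal L_{\beta_t}(x^{t+1},\lambda)-\mathcal L_{\beta_t}(x^t,\lambda)\le-\eta_t\langle p^t-e^t,p^t\rangle+\tfrac14\eta_t\|p^t\|^2 .$$

The identity $2\langle p-e,p\rangle=\|p-e\|^2+\|p\|^2-\|e\|^2$ yields (11). The vector $\nabla_x\phi_{\beta_t}(x^{t+1},\lambda)+w^{t+1}$ is within $\tilde L\beta_t\eta_t\|p^t\|$ of $p^t-e^t$, and within $C\|\lambda^{t+1}-\lambda\|$ of $r^{t+1}$. This gives (12) and (13).

The bound on $\nu$ follows from (3), from $\|\tilde\lambda^{t+1}-\beta_t\Pi c(x^{t+1})\|\le\|\lambda^{t+1}\|$, and from the boundedness of $\nabla f$, $\nabla c$ and $\partial h$ on $D$. The bound on $\chi$ follows from $[\mu+\beta u]_+|u|\le2\beta[u]_+^2+\mu^2/\beta$, valid for $\mu\ge0$. □

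## 4 Global convergence analysis

### 4.1 The logarithmic law

Let Assumptions 1–3 and (4) hold. Fix a sample path on which $\{x^t\}$ is bounded and the conclusions of Lemma 5 hold. The rest of the argument is deterministic, and its constants may depend on the path.

Choose $D$ to contain the iterates. By (2), $\lambda^t$ converges to some $\lambda$, and $\|\lambda^t-\lambda\|=\mathcal O(1/t)$. We apply Section 3 with this $D$ and $\lambda$, so that $\|e^t-\varepsilon^t\|=\mathcal O(1/t)$. Lemmas 2, 3 and 6 apply for $t\ge t_0$, where $t_0$ is large. For such $t$ set

$$H_j(t):=H_j(x^t,\beta_t),\qquad\mu_t:=\min_j|H_j(t)|,\qquad H_j^*(t):=1+\max_{t_0\le s\le t}|H_j(s)|,$$

$$R_t:=\omega_t^3+\max_{t_0\le s\le t}\beta_s\|e^s\| .$$

Fix $q\in(\frac12,1-2a)$ and let $W_t^0:=(\log\beta_t)^{a+q}$.

The proof plays two estimates against each other. The noise size $R_t$ limits how far the values can stay from a level. In turn, $R_t$ grows only as the power $q<1$ of that distance.

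**Lemma 7** *For every $j$, every $\delta\in(0,1]$ and all large $t$ and $T$,*

$$H_j(t+1)-H_j(t)\le\frac{CR_t^2-\kappa\mu_{t+1}^2}{t\omega_t^3}+\frac{C|H_j(t+1)|}t, \tag{15}$$

$$\sum_{t\le T}\Big(\|p^t-e^t\|^2+\tfrac14\|p^t\|^2-(1+\delta)\|e^t\|^2\Big)\le C_\delta\big(\omega_TH_j^*(T+1)\big)^{1+\delta}, \tag{16}$$

$$\Gamma_t\le C_\delta\Big(\log t+\big(\omega_tH_j^*(t+1)\big)^{1+\delta}\Big),\qquad R_t\le CW_t^0\Big(1+\frac{H_j^*(t+1)}{W_t^0}\Big)^q. \tag{17}$$

*Proof.* Let $g_t=g(x^{t+1},\beta_t)$. We have $(\beta_{t+1}-\beta_t)/\beta_t=\mathcal O(1/t)$. Hence (11) and (7) give

$$H_j(t+1)-H_j(t)\le-\frac{\beta_0\eta_0}{2\omega_t}\Big(\|p^t-e^t\|^2+\tfrac12\|p^t\|^2-\|e^t\|^2\Big)+\frac{C\big(g_t+\psi(H_j(t+1))\big)}{t\log t}. \tag{18}$$

By (12), $g_t\le2\beta_t\|p^t\|+R_t$. Since $\beta_t^2=\beta_0^2t\omega_t^2$, the first term on the right of (18) is at most $(CR_t^2-\kappa g_t^2)/(t\omega_t^3)$. The second is at most $C(g_t+|H_j(t+1)|)/t$. Young's inequality and $R_t\ge\omega_t^3$ absorb $Cg_t/t$ into the first term. By (6) and Lemma 3, $\mu_{t+1}\le Cg_t$. This proves (15).

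Next multiply (18) by $2\omega_t/(\beta_0\eta_0)$ and sum. By (12) and Young's inequality,

$$\frac{C\omega_tg_t}{t\log t}\le\tfrac14\|p^t\|^2+\delta\|e^t\|^2+\frac{C_\delta\,\omega_t^4}{t\log^2t}+\frac{C\omega_t}{t\log t}.$$

The third term is summable because $4a<1$. The fourth term and the $\psi$-terms together sum to at most $C\omega_T\psi(H_j^*(T+1))\log\log T$. Summation by parts gives

$$\sum_{t_0\le t\le T}\omega_t\big(H_j(t)-H_j(t+1)\big)\le2\omega_TH_j^*(T+1).$$

Since $\log\log T=\mathcal O(\omega_T^\delta)$, we obtain (16).

The bound on $\Gamma_t$ follows from (16) and $\|e^t\|^2\le2\|\varepsilon^t\|^2+C/t^2$. Choose $\delta$ with $(1+\delta)^2\le2q$. Lemma 5(a) then gives

$$R_t\le\omega_t^3+C\omega_t\big(\log t+\omega_tH_j^*(t+1)\big)^q .$$

This implies the second bound in (17), because $\omega_t(\log t)^q$ is of order $W_t^0$, $\ \omega_t^3=\mathcal O(W_t^0)$ and $\omega_tW_t^0=\mathcal O(\log t)$. □

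**Lemma 8** *There is an index $j$ such that $H_j(t)=\mathcal O(W_t^0)$.*

*Proof.* Call each of the finitely many sequences

$$W_t=W_t^0+|b_i(\beta_t)-b_{i'}(\beta_t)|$$

a *scale*. The choice $i=i'$ gives $W^0$. Every scale is a definable function of $\beta_t$ that tends to infinity and is $\mathcal O(\beta_t^2)=\mathcal O(t\omega_t^2)$. By (T3) and Lemma 1, for large $t$,

$$0\le W_{t+1}-W_t\le CW_t/t,\qquad W_{2t+1}\le CW_t . \tag{19}$$

Ratios of definable functions have limits in the extended reals, so any two scales are comparable in order of growth.

Call a scale $W$ *admissible* if $H_j(t)=\mathcal O(W_t)$ for some $j$. The scale given by $b_k-b_1$ is admissible. Let $W$ be an admissible scale of least order, and suppose for contradiction that $W_t/W_t^0\to\infty$. Then (17) gives

$$\omega_t^3\le R_t=o(W_t). \tag{20}$$

Choose $\gamma>0$ so that each ratio $|b_i(\beta_t)-b_{i'}(\beta_t)|/W_t$ tends either to $0$ or to a limit in $(3\gamma,\infty]$.

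*Step 1: for some $j$, $\ |H_j(t)|\le\gamma W_t$ for all large $t$.*

Fix $j$ and $\iota\in\{-1,1\}$. We claim that for large $t$,

$$H_j(t)\le\iota\gamma W_t\quad\Longrightarrow\quad H_j(t+1)\le\iota\gamma W_{t+1}. \tag{21}$$

Suppose this fails for infinitely many $t$. Since $R_t^2/(t\omega_t^3)=o(W_t)$, inequality (15) forces $H_j(t+1)/W_t\to\iota\gamma$ along these $t$. By the choice of $\gamma$, we then have $\mu_{t+1}\ge\gamma W_t/2$. Now (15) and (20) give

$$H_j(t+1)-H_j(t)\le-\kappa W_t^2/(t\omega_t^3).$$

But failure of (21) and (19) give $H_j(t+1)-H_j(t)\ge-CW_t/t$. These bounds contradict (20), so (21) holds.

Consequently each inequality $H_j(t)\le\pm\gamma W_t$ is either true for all large $t$ or false for all large $t$. If the assertion of Step 1 fails, then eventually every $H_j$ has constant sign and $\mu_t\ge\gamma W_t$. In that case (15) and (20) give $H_j(t+1)-H_j(t)\le C|H_j(t+1)|/t$ for every $j$. Hence

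$$\frac1{H_j(t+1)}-\frac1{H_j(t)}\ge-\frac C{t|H_j(t)|}\ge-\frac C{tW_t}.$$

For an index $j$ attaining $\mu_{t+1}$, write $u=H_j(t+1)$. Then (15) and (20) give the stronger bound $H_j(t)\ge u+s_tu^2$ with $s_t=\kappa/(t\omega_t^3)$. Since $s_tu=\mathcal O(1/\omega_t)\to0$,

$$\frac1{H_j(t+1)}-\frac1{H_j(t)}\ge\frac1u-\frac1{u(1+s_tu)}=\frac{s_t}{1+s_tu}\ge\frac{s_t}2 .$$

By (20), $1/(tW_t)=o(s_t)$. So $\sum_j1/H_j(t)$ eventually increases by at least $s_t/4$ at each step. As $3a<1$, we have $\sum_ts_t=\infty$. This contradicts $\mu_t\to\infty$ and completes Step 1.

*Step 2: a bound in terms of the next smaller scale.*

Write $H=H_j$ for the index found in Step 1. Let $W'$ be a scale of greatest order among those that are $o(W)$; the scale $W^0$ is one of them. For each $i$, either $b_i(\beta_t)-b_j(\beta_t)=\mathcal O(W_t')$, or eventually $|H_i(t)|\ge2\gamma W_t\ge|H(t)|$. Hence $\mu_t\ge|H(t)|-CW_t'$.

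Put $S_t=R_t+W_t'$, which is eventually nondecreasing. By (15), Young's inequality and $S_t\ge\omega_t^3$, there are constants $C_1,\kappa_1>0$ with

$$H(t+1)-H(t)\le\frac{C_1S_t^2-2\kappa_1H(t+1)^2}{t\omega_t^3}. \tag{22}$$

Let $M=\sqrt{C_1/\kappa_1}$. Then (22) gives $H(t+1)\le\max\{H(t),MS_t\}$, and so $H(t)\le CS_t$.

For a lower bound, note that $S_t=o(t\omega_t^3)$. Thus (22) also gives $H(t+1)\le H(t)+S_t$ for large $t$. Suppose that $H(t)\le-(M+1)S_{2t}$ for some large $t$. By induction on $s=t,\dots,2t-1$, we get first $H(s+1)\le-MS_{2t}$, and then from (22)

$$H(s+1)\le H(s)-\frac{\kappa_1H(s+1)^2}{s\omega_s^3}.$$

It follows that $1/|H(s)|-1/|H(s+1)|\ge\kappa_1/(s\omega_s^3)$. Summing over $s$ yields $|H(t)|\le2\omega_{2t}^3/\kappa_1\le2S_{2t}/\kappa_1$. In all cases, therefore,

$$H_j^*(t)\le CS_{2t}. \tag{23}$$

*Step 3: the scale $W'$ is admissible.*

Let $z_t=1+H_j^*(t)/W_t'$. Since $W'\ge W^0$, relations (17) and (19) give $R_{2t}\le CW_t'z_{2t+1}^q$. Together with (23), this shows that $z_t\le C_2z_{2t+1}^q$ for all large $t$, with some $C_2\ge1$. Iterating $l$ times,

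$$z_t\le C_2^{1/(1-q)}\big(z_{2^l(t+1)-1}\big)^{q^l}.$$

The last factor tends to $1$ as $l\to\infty$, because $z_s=\mathcal O(s^2)$. So $\{z_t\}$ is bounded, and $W'$ is admissible. This contradicts the choice of $W$. □

**Theorem 1** *Let Assumptions 1–3 hold, and run Algorithm 1 with the schedule (4) from any $x^1\in X$. Almost surely on the event that $\{x^t\}$ is bounded,*

$$\limsup_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\|r^{t+1}\|^2\le\sigma_*^2\le\sigma^2,\qquad\sum_{t=1}^T\nu(x^{t+1})^2=o(\log T). \tag{24}$$

*If in addition (CQ) holds for all large $t$, with a constant that may depend on the path, then*

$$\sum_{t=1}^T\Big(\|\Pi c(x^{t+1})\|^2+(\chi^{t+1})^2\Big)=o(\log T). \tag{25}$$

*Proof.* Take $j$ from Lemma 8, and any $\delta\in(0,1]$ with $(2a+q)(1+\delta)<1$. The right-hand side of (16) is then $o(\log T)$, and (17) gives $\Gamma_t=\mathcal O(\log t)$. By Lemma 5(b) and (10),

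$$\sum_{t\le T}\|e^t\|^2\le(\sigma_*^2+o(1))\log T.$$

Since $\delta$ can be arbitrarily small, (16) yields

$$\sum_{t\le T}\Big(\|p^t-e^t\|^2+\tfrac14\|p^t\|^2\Big)\le(\sigma_*^2+o(1))\log T .$$

As $\beta_t\eta_t\to0$, the squares of the last two terms of (13) sum to $o(\log T)$. Minkowski's inequality gives the first part of (24).

The second part follows from (14) and $\sum_{t\le T}\beta_t^{-2}=\mathcal O((\log T)^{1-2a})$.

Under (CQ), the same bound applies to the violation. Moreover, (14) gives $(\chi^{t+1})^2\le C(1+\|r^{t+1}\|^4)/\beta_t^2$. By (24), $\|r^{t+1}\|^2=\mathcal O(\log t)$, so $\|r^{t+1}\|^4/\beta_t^2=o(1)\|r^{t+1}\|^2$. This proves (25). □

**Remark 2** The average squared residual in Theorem 1 is at most $(\sigma^2+o(1))(\log T)/T$. The fixed-horizon bounds of [26], which hold in expectation and without definability, are $\mathcal O(T^{-1/2})$, and $\mathcal O(T^{-2/3})$ from a nearly feasible start. Theorem 1 does not require the iterates to converge, the multipliers $\tilde\lambda^t$ to be bounded, or the problem to be feasible.

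**Remark 3** The momentum cannot be dropped. Take $X=[-1,1]^2$, $h=0$, no functional constraints, $x^1=(0,\frac12)$, and

$$\mathbf F(x;\xi)=\tfrac12x_1^2+\xi x_1+\tfrac14x_2^4,$$

with $\xi$ a uniform random sign. Let $\alpha_t=1$, and let $\eta_t\le\frac12$ be any deterministic nonincreasing step sizes. The iterates stay in the interior of $X$.

From $\mathbb E(x_1^{t+1})^2=(1-\eta_t)^2\mathbb E(x_1^t)^2+\eta_t^2$, induction gives $\mathbb E(x_1^{t+1})^2\ge\eta_1\eta_t$. Also $(x_2^{t+1})^{-2}\le(x_2^t)^{-2}+3\eta_t$. With $s=\sum_{t\le T}\eta_t$, we obtain

$$\mathbb E\sum_{t\le T}\|r^{t+1}\|^2\ge\eta_1s+T(4+3s)^{-3}\ge\kappa T^{1/4}.$$

### 4.2 Optimality of the constant

Fix $X$, $h$, $c$, a $C^1$ function $f_0$ and a covariance matrix $\Sigma$. For $\theta\in\mathbb R^n$, consider (1) with

$$\mathbf F(x;\xi)=f_0(x)+\langle\xi,x\rangle,\qquad\xi\sim N(\theta,\Sigma). \tag{26}$$

Here $\sigma^2(x)\equiv\operatorname{tr}\Sigma$. A *method* produces $(x^{t+1},\tilde\lambda^{t+1},w^{t+1})$ as a measurable function of $\xi^1,\dots,\xi^t$ and an independent random seed. It may know everything except $\theta$, and may reuse samples freely. Its residual is defined by (3).

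**Theorem 2** *For every method and Lebesgue-almost every $\theta$ in (26), almost surely*

$$\liminf_{T\to\infty}\frac1{\log T}\sum_{t=1}^T\|r^{t+1}\|^2\ge\operatorname{tr}\Sigma .$$

*If $X$ is compact and Assumptions 1 and 3 hold, then for MLALM with the schedule (4) and almost every $\theta$, the limit exists and equals $\operatorname{tr}\Sigma$ almost surely.*

*Proof.* We have $r^t=\theta-m^t$, where $m^t=-\nabla f_0(x^t)-\nabla c(x^t)\tilde\lambda^t-w^t$ depends only on the seed and on $\xi^1,\dots,\xi^{t-1}$. Put $m^1=0$.

Diagonalize $\Sigma$. It suffices to treat one coordinate with variance $s^2>0$. Fix the other coordinates of $\theta$ and include the other coordinates of the samples in the seed. By Fubini's theorem we may thus assume $n=1$.

Let $P_T^\theta$ be the product of the $N(\theta,s^2)$ densities at $\xi^1,\dots,\xi^T$. Let $\bar P_T$ be its average over $\theta\sim N(0,1)$. Let $\hat P_T$ be the product of the $N(m^t,s^2)$ densities at $\xi^t$, $t\le T$.

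When $\theta\sim N(0,1)$, the ratio $\hat P_T/\bar P_T$ is a nonnegative martingale for the filtration of the seed and the samples. It is therefore almost surely bounded. Hence it is almost surely bounded for almost every fixed $\theta$.

Let $\bar\xi_T$ be the sample mean. Gaussian integration and the law of the iterated logarithm give

$$\log\frac{\bar P_T}{P_T^\theta}\le\log\frac s{\sqrt T}+\frac{T(\bar\xi_T-\theta)^2}{2s^2}=-\frac12\log T+\mathcal O(\log\log T).$$

On the other hand, with $J_T=\sum_{t\le T}(m^t-\theta)^2$,

$$s^2\log\frac{\hat P_T}{P_T^\theta}=\sum_{t\le T}(m^t-\theta)(\xi^t-\theta)-\frac{J_T}2=-\frac{J_T}2+o(J_T)+\mathcal O(1),$$

by the martingale strong law. Comparing the two displays gives $J_T\ge(s^2-o(1))\log T$. The last assertion follows from Theorem 1. □

**Remark 4** Theorem 2 concerns the multiplier and subgradient that a method actually supplies. Choosing them afterwards with knowledge of $f$ can reduce the residual when constraints are active. Even for that smaller measure, the bound $\sigma^2$ cannot be improved in general. Take $X=[-2,2]$, $f_0=x^2/2$, $h=0$, $|\theta|<1$ and no functional constraints. Then $\mathbf d(\nabla f(x),-\mathcal N_X(x))=|x+\theta|$ on all of $X$, and this is the residual with $w=0$.

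## 5 Oracle complexity analysis

We now turn to guarantees in expectation, using the criteria of [26].

**Definition 1** *A random $x\in X$ is an $\epsilon$-stationary point of (1) if there is a random $\lambda=\Pi\lambda$ such that*

$$\mathbb E\,\mathbf d^2\big(\nabla f(x)+\partial h(x)+\nabla c(x)\lambda,-\mathcal N_X(x)\big)\le\epsilon^2,\qquad\mathbb E\,\nu(x)^2\le\epsilon^2 .$$

*It is an $\epsilon$-KKT point if the second condition is replaced by $\mathbb E\|\Pi c(x)\|^2\le\epsilon^2$ and $\mathbb E\sum_{i\in\mathcal I}\lambda_i|c_i(x)|\le\epsilon$.*

Let $X$ be compact, and apply Section 3 with $D=X$ and $\lambda=\lambda^1$. Given $T\ge2$ and $K\ge1$, run $2T$ iterations of Algorithm 1 with

$$\alpha_t=\frac1{t+1},\qquad\beta_t=\beta:=\sqrt T,\qquad\rho_t=T^{-2}. \tag{27}$$

As in [13], we cap the step length. With $\bar\eta=1/(2\tilde L\beta)$, let $\eta_t$ be the first of $\bar\eta,\bar\eta/2,\bar\eta/4,\dots$ for which $\|x^{t+1}-x^t\|\le K/T$. This search terminates, since the step length is $\mathcal O(\eta)$, and it makes no oracle calls. The output is $x^{\tau+1}$, where $\tau$ minimizes $\|p^t\|$ over $T<t\le2T$.

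**Theorem 3** *Let Assumptions 1–3 hold with $X$ compact. There are $K_0$, $T_0$ and $C$, depending only on $f,h,c,X$, $\lambda^1$ and $\tilde L$, such that for all $K\ge K_0$, $T\ge T_0$ and $x^1\in X$ the above output satisfies*

$$\mathbb E\big[\|r^{\tau+1}\|^2+\nu(x^{\tau+1})^2\big]\le\frac{C\big(\sigma^2+(1+L^2)K^2\big)}T .$$

*Hence, for fixed $K\ge K_0$, an $\epsilon$-stationary point is found with $\mathcal O(\epsilon^{-2})$ stochastic gradient and constraint evaluations. If (CQ) holds at all iterates with a deterministic $Z$ independent of $T$, the same is true for an $\epsilon$-KKT point.*

*Proof.* By (2), $\|\lambda^t-\lambda^1\|\le C/T$, so Lemma 6 applies for large $T$. Let $E=\max_{T<t\le2T}\|e^t\|$. Because of the cap, the increments of the martingale $t\varepsilon^t$ in (9) have second moments at most $2\sigma^2+8L^2K^2$. Doob's inequality and (10) give

$$\mathbb E[E^2]\le C(1+\sigma^2+L^2K^2)/T. \tag{28}$$

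We claim that on every sample path

$$\|p^\tau\|\le\max\{4E,\ 2\tilde LK/\beta,\ 1/\beta\}. \tag{29}$$

Suppose not, and let $T<t\le2T$. Then $\bar\eta\|p^t\|>K/T$, so $\eta_t<\bar\eta$. Let $\Delta_1$ and $\Delta_2$ be the displacements for the step sizes $\eta_t$ and $2\eta_t$. Monotonicity of $\partial h+\mathcal N_X$ gives $2\|\Delta_1\|^2+\|\Delta_2\|^2\le3\|\Delta_1\|\|\Delta_2\|$, and so $\|\Delta_2\|\le2\|\Delta_1\|$. The step size $2\eta_t$ was rejected, hence $\eta_t\|p^t\|>K/(2T)$.

Write $Q_t=Q(x^t,\beta)$. Since $\|e^t\|\le\|p^t\|/4$ and $\beta\|p^t\|\ge1$, inequalities (11) and (12) give

$$Q_t-Q_{t+1}\ge\tfrac12\beta\eta_t\|p^t\|^2,\qquad g(x^{t+1},\beta)\le3\beta\|p^t\|.$$

Therefore

$$Q_t-Q_{t+1}\ge s\,\underline g_\beta(Q_{t+1})\ge s,\qquad s:=\frac K{12T}. \tag{30}$$

We count the $T+1$ strictly decreasing values $Q_{T+1},\dots,Q_{2T+1}$. At most $k$ of them equal a level. Let $u_1>\dots>u_N$ be those in one interval $(b_j(\beta),b_{j+1}(\beta))$, and put $a_i=u_i-u_{i+1}\in[s,CT]$. By (30), $\underline g_\beta(u_{i+1})\le a_i/s$.

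If $\underline g_\beta$ is nonincreasing on this interval, each $[u_{i+1},u_i]$ contributes at least $s$ to $\int du/\underline g_\beta$. Thus $N\le1+\ell/s$.

If $\underline g_\beta$ is nondecreasing, each $[u_{i+2},u_{i+1}]$ contributes at least

$$s\,\frac{a_{i+1}}{a_i}\ge s\Big(1+\log\frac{a_{i+1}}{a_i}\Big).$$

The logarithms telescope, so $N\le2+\ell/s+\log(CT^2)$.

Adding over the intervals,

$$T+1\le k\big(3+12\ell T/K+\log(CT^2)\big).$$

This is false when $K\ge K_0:=24k\ell$ and $T$ is large. So (29) holds.

The stated estimate follows from (13), (14), (28) and (29). Under (CQ), inequality (14) also gives $\mathbb E\|\Pi c(x^{\tau+1})\|^2=\mathcal O(1/T)$ and $\mathbb E\chi^{\tau+1}=\mathcal O(T^{-1/2})$. Each iteration evaluates at most two stochastic gradients, and evaluates $c$ and $\nabla c$ at one new point. □

**Remark 5** The exponent $2$ is optimal on fixed instances. Suppose that, in the example of Remark 4 with $\Sigma>0$, a method with a budget of $T$ samples had mean squared residual $o(1/T)$ for a set of $\theta$ of positive measure. Use its output for the budget $2^l$ at all times $t\in[2^l,2^{l+1})$. After discarding finitely many terms, the expected cumulative squared residual is $o(\log T)$. By Fatou's lemma this contradicts Theorem 2.

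There is no conflict with the $\epsilon^{-3}$ lower bound of [2]. The constants $K_0$ and $T_0$ depend on the instance, and they need not stay bounded along a family of instances that changes with $\epsilon$.

## 6 Conclusion

On a fixed definable problem with bounded iterates, MLALM accumulates squared stationarity error no faster, to leading order, than a sample mean estimating one gradient. Nonconvexity, degeneracy and the penalty parameter affect only lower-order terms, and a constraint qualification is needed only to deduce feasibility and complementarity. On compact domains, a capped version has oracle complexity $\mathcal O(\epsilon^{-2})$ in expectation.

The logarithmic law is asymptotic. We give no bound on the time before it takes effect, and the constant $K_0$ in Theorem 3 may be very large in high dimension. Our proofs also use exact constraint evaluations and summable dual steps. Whether a similar law holds with sampled constraints or classical multiplier updates remains open.

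## Appendix. Proof of Lemma 5(b)

For a vector sequence $M$ with $M_0=0$, summation by parts gives

$$N_T(M):=\sum_{t\le T}\frac{\|M_t\|^2-\|M_{t-1}\|^2}t=\frac{\|M_T\|^2}T+\sum_{t<T}\frac{\|M_t\|^2}{t(t+1)}\ \ge\ \sum_{t\le T}\frac{\|M_t\|^2}{t(t+1)} .$$

By (9) and Minkowski's inequality, it suffices to prove that, almost surely on the event in (b),

$$N_T(V)=o(\log T),\qquad N_T(U)\le(\sigma_*^2+o(1))\log T .$$

**The martingale $V$.** The conditional mean of $N_{t+1}(V)-N_t(V)$ is at most $L^2\eta_0^2\|p^t\|^2/\omega_t^4$. Part (a) gives $\sum_{t\le T}\|p^t\|^2=\mathcal O((\log T)^{1+\delta})$ for every $\delta>0$. Splitting the sum into blocks on which $\log(t+2)$ doubles, we get

$$\sum_{t\le T}\|p^t\|^2/\omega_t^4=\mathcal O\big((\log T)^{1+\delta-4a}\big).$$

For small $\delta$, Lemma 4 now gives $N_T(V)=o(\log T)$.

**The martingale $U$.** With $\zeta_t=\zeta(x^t,\xi^t)$,

$$N_T(U)=\sum_{t\le T}\frac{\|\zeta_t\|^2}t+2\sum_{t\le T}\frac{\langle U_{t-1},\zeta_t\rangle}t .$$

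The last term is a martingale with predictable variation at most $4\sigma^2N_T(U)$. By the martingale strong law, it is at most $\delta N_T(U)+C_\delta$ for every $\delta>0$. It remains to prove

$$\sum_{t\le T}\|\zeta_t\|^2/t\le(\sigma_*^2+o(1))\log T. \tag{31}$$

Only second moments are available, so we replace $x^t$ by a point of a slowly refined net.

For $l\ge0$, let $\mathcal Y_l\subseteq X$ be a $2^{-l}$-net of $\{x\in X:\|x-x^1\|\le2^l\}$ with $\mathcal O(4^{nl})$ points. Let $l(t)$ be the largest $l$ with $2^{8nl}\le\log(t+2)$. Let $y^t$ be a point of $\mathcal Y_{l(t)}$ nearest to $x^t$, with ties broken by a fixed order. Then $y^t$ is $\mathcal F_{t-1}$-measurable.

Put $Y_t=\|\zeta(y^t,\xi^t)\|^2$. We have

$$\sum_t\mathbb P\big(Y_t>t\sqrt{\log(t+2)}\big)\le\sum_l\sum_{y\in\mathcal Y_l}\sum_t\mathbb P\big(\|\zeta(y,\xi)\|^2>t2^{4nl}\big)\le C\sigma^2\sum_l4^{nl}2^{-4nl}<\infty .$$

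So $Y_t$ eventually equals its truncation $Y_t'=Y_t\mathbf 1\{Y_t\le t\sqrt{\log(t+2)}\}$. The conditional variance of $Y_t'$ is at most $\sigma^2t\sqrt{\log(t+2)}$. Hence the martingale series

$$\sum_t\frac{Y_t'-\mathbb E[Y_t'\mid\mathcal F_{t-1}]}{t\log(t+2)}$$

converges almost surely. Kronecker's lemma gives

$$\sum_{t\le T}Y_t/t\le\sum_{t\le T}\sigma^2(y^t)/t+o(\log T). \tag{32}$$

On bounded paths, $\|x^t-y^t\|=\mathcal O((\log t)^{-1/(8n)})$. Assumption 2 makes $\sigma(\cdot)$ Lipschitz, so $\limsup_t\sigma^2(y^t)=\sigma_*^2$.

Finally, apply Lemma 4 to $\sum_{t\le T}\|\zeta_t-\zeta(y^t,\xi^t)\|^2/t$. The conditional means of its terms sum to at most

$$L^2\sum_{t\le T}\|x^t-y^t\|^2/t=\mathcal O\big((\log T)^{1-1/(4n)}\big),$$

so this sum is $o(\log T)$. Together with (32) and Minkowski's inequality, this proves (31). □
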